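# The Number of Rounds of Cuts Needed by a Packing Program

Claude

*Autonomous unpublished manuscript*

**Abstract**: We consider packing programs whose 0–1 matrix has at most $n$ rows, at most $m$ columns, all distinct, and matching number at most $z$. We ask how many rounds of Chvátal–Gomory cuts make the rational and integral optima agree for every objective. For $3\le z\le m\le 2^{\varepsilon n}$, where $\varepsilon>0$ is an absolute constant, the worst case has order $m\min(z,\,s\log 2s)$, with $s=n/\log m$. In particular, the edge relaxation of the stable set problem can have quadratic rank.

## Introduction

The rational optimum of a packing problem is easy to compute, but it may be far from the integral one. Aharoni, Erdős and Linial [AEL] measured the difference in terms of the number of rows, the number of columns and the integral optimum. Their last open problem asks how the approximation improves as cuts are added. We study this problem for rounds of Chvátal–Gomory cuts, using the same three parameters.

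Let $A$ be an $n\times m$ 0–1 matrix with distinct nonzero columns, regarded as the edges of a hypergraph on $n$ vertices. For $b\in\mathbb Z_+^m$ consider

$$z(b)=\max\{b\cdot x:\ Ax\le 1,\ \text{integer } x\ge0\}.$$

Thus $z=z(1)$ is the matching number. The covering number is denoted by $Z$, and $z\le Z\le\min(m,n)$. Let $P=\{x\ge0: Ax\le1\}$, and let $P_I$ be the convex hull of the matchings.

A *round of cuts* [C] replaces a rational polytope $Q$ by

$$Q'=\{x:\ a\cdot x\le\lfloor \max_{y\in Q}a\cdot y\rfloor\ \text{ for all } a\in\mathbb Z^m\},$$

with $\emptyset'=\emptyset$. This is a rational polytope inside $Q$ with the same integer points, and $F'=F\cap Q'$ for every face $F$ of $Q$ [S, §23.1]. Write $Q^{(t)}$ for the result of $t$ rounds. The *rank* of $Q$ is the least $t$ for which $Q^{(t)}$ is the convex hull of its integer points. Put

$$q_t(b)=\max\{b\cdot x:\ x\in P^{(t)}\}.$$

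The rank $r(A)$ of $P$ is then the least $t$ such that $q_t(b)=z(b)$ for all $b$. Throughout, $\log$ is to base 2.

It is shown in [AEL] that $q_0(1)\le\sqrt{nz}$. We ask what happens for $t>0$:

1) How fast does $q_t(b)$ approach $z(b)$?

2) Given $n,m,z$, how large can $r(A)$ be?

For arbitrary polytopes in the cube, the order of the largest rank is known. The lower bound is due to Rothvoß and Sanità. The upper bound is due to Del Pia, improving on Eisenbrand and Schulz [ES].

**Theorem 1 [RS], [DP]**: The largest rank of a rational polytope in $[0,1]^m$ is $\Theta(m^2)$.

The polytopes of [RS] are not given as 0–1 packing programs. Each is the convex hull of one fractional point and all solutions of a knapsack inequality with exponentially large coefficients. For 0–1 packing programs, the best earlier lower bound we know is linear in $m$. It was obtained for the stable set problem by Chvátal, Cook and Hartmann [CCH].

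For question (1) we have the following.

**Theorem 2**: Let $t_0=2z+\lceil (z+1)\ln(Z/z)\rceil$. Then $q_{t_0}(1)=z$. For every $b$ and every integer $L\ge0$,

$$q_t(b)\le(1+z2^{-L})\,z(b)\qquad\text{if } t\ge t_0+(2z+1)(z+L+1).$$

If $z\le2$, then $r(A)\le t_0+27$.

For intersecting families, a logarithmic bound of the first kind was proved by Eisenbrand, Fiorini, Rohwedder and Wei [EFRW]. Our main result concerns question (2).

**Theorem 3**: For $m\ge2$ define

$$s=\frac n{\log m},\qquad f=f(n,m,z)=\min(z,\ s\log 2s).$$

Then $r(A)=O(fm)$.

This is best possible in the following sense. There is an absolute constant $\varepsilon>0$ such that, whenever $3\le z\le m\le2^{\varepsilon n}$, some matrix $A$ with at most $n$ rows, at most $m$ columns and matching number at most $z$ has an objective $b\ne0$ with

$$q_t(b)\ge\Big(1+\frac{\varepsilon}{f}\,e^{-t/(\varepsilon f)}\Big)z(b)\qquad\text{for all } 0\le t\le\varepsilon fm. \tag{1}$$

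In particular $r(A)>\varepsilon fm$.

So the rank is $O(\log 2n)$ when $z\le2$, but can be exponential in $n$ when $z=3$. When $f=z$, inequality (1) also shows that Theorem 2 has the right rate: each further binary digit of accuracy can cost order $z$ rounds.

**Corollary**: There are graphs with $m$ vertices and $O(m)$ edges, $m$ arbitrarily large, for which

$$\{x\ge0:\ x_u+x_v\le1\text{ for every edge } uv\}$$

has rank $\Omega(m^2)$. The same holds for their covering relaxations $\{y\in[0,1]^m: y_u+y_v\ge1 \text{ for every edge } uv\}$.

The upper bounds adapt the averaging argument of [CCH] and the scaling argument of [ES]. From [RS] we take the idea of using weights that are hard to approximate by small integers. The main task is to force such weights using disjointness constraints alone, with few rows and small matchings.

**Proof of Theorem 2**: For a matching $M$ and a polytope $Q\subseteq P$, let $Q_M$ be the face of $Q$ on which $x_e=1$ for all $e\in M$. Taking this face commutes with rounds of cuts. We use one observation twice:

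$(*)$ If a rational polytope $F\subseteq P_M$ does not contain the incidence vector $1_M$, and $x_e<1$ on $F$ for every $e\notin M$, then $F'=\emptyset$.

Indeed, one round gives $x_e\le0$ for all $e\notin M$.

We start with $b=1$. Partition the edges into $Z$ classes, each having a common vertex. Every class has total weight at most 1 on $P$, so we may assume $Z>z$.

Let $U$ be a union of $z+1$ classes, and let $F$ be the face of $P$ on which $U$ has weight $z+1$. It contains no matching. If $|M|=z$ then $P_M=\{1_M\}$, so $F_M=\emptyset$. By $(*)$ and induction on $i$, we get $F_M^{(i)}=\emptyset$ whenever $|M|=z-i$. Thus $F^{(z)}=\emptyset$, and $U$ has weight at most $z$ after $z+1$ rounds.

Suppose that all unions of $k>z$ classes have weight at most $z$. Put $k'=\lceil k(1+1/z)\rceil-1$. By averaging, unions of at most $k'$ classes have weight less than $z+1$, and hence at most $z$ after one more round. Here

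$$k'\ge k+1,\qquad k'-z\ge(1+1/z)(k-z).$$

So we reach $k\ge2z$ after $2z$ rounds in all, and $k\ge Z$ after $t_0$ rounds. Therefore $1\cdot x\le z$ on $P^{(t_0)}$.

For $a\in\mathbb Z^m$, let $z_M(a)$ be the largest $a$-weight of a matching containing $M$. Say that $a$ is *settled on $M$ at time $t$* if $a\cdot x\le z_M(a)$ on $P^{(t)}_M$.

**Lemma 1**: Let $a_0=0,a_1,\dots,a_J$ be integer vectors, and let $g_1,\dots,g_J\ge0$. Suppose that whenever $a_{j-1}$ is settled on a matching $M$ at a time $t\ge t_1$, we have

$$a_j\cdot x\le z_M(a_j)+g_j\quad\text{on } P_M^{(t)}.$$

Then $a_J$ is settled on the empty matching by time

$$t_1+\sum_j(2g_j+1)+z\max_j(2g_j+1).$$

*Proof.* Put $k_j=2\lfloor g_j\rfloor+1$ and $k=\max k_j$. We show that $a_j$ is settled on $M$ at time

$$T(j,M)=t_1+k_1+\dots+k_j+(z-|M|)k.$$

We use induction on $j$ and, for each $j$, downward induction on $|M|$. The case $j=0$ is trivial.

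At time $T(j,M)-k_j$, the vector $a_{j-1}$ is settled on $M$, and $a_j$ is settled on all matchings properly containing $M$. One round gives $a_j\cdot x\le z_M(a_j)+\lfloor g_j\rfloor$.

Suppose the current bound is an integer $\ell>z_M(a_j)$. On the face $a_j\cdot x=\ell$ we cannot have $x_e=1$ with $e\notin M$, since then $M\cup\{e\}$ would be a matching on which $a_j$ is settled. By $(*)$, one round removes this face. A second round lowers the bound to $\ell-1$. Hence $k_j$ rounds suffice. ▪

Now take $b\neq0$, scaled so that its largest entry is 1. Apply the lemma with $t_1=t_0$ to the vectors $a_j=\lfloor 2^{j-1}b\rfloor$, $0\le j\le L+1$. Since $a_j-2a_{j-1}$ is a 0–1 vector and $1\cdot x\le z$, we may take $g_j=z$. After the stated number of rounds,

$$2^Lb\cdot x\le a_{L+1}\cdot x+z\le2^Lz(b)+z.$$

As $z(b)\ge1$, the second assertion follows.

Finally, every facet of $P_I$ other than $x_e\ge0$ has the form $c\cdot x\le1$, where $c$ is a vertex of

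$$\{c\ge0:\ c\cdot1_M\le1\text{ for all matchings } M\}.$$

For $z\le2$ this is the edge relaxation of a graph, so its vertices are half-integral [NT]. Apply Lemma 1 to the sequence $0,2c$, with $t_1=t_0$ and $g_1=4$. ▪

**Proof of Theorem 3**: The proof has five steps.

a. We obtain the upper bound by approximating a facet at all scales.

b. We give a criterion for a point to survive many rounds, and choose the weights.

c. We construct examples with matching number 3.

d. We construct examples with large matching number.

e. We fit the examples to the given $n,m,z$.

**Step a**: Suppose that $w>0$ and $w\cdot x\le1$ on $P^{(t_1)}$. Then all $w_e\le1$. Put $W=\sum_e1/w_e$ and $\|v\|=\max_e|v_e|/w_e$. We claim that

$$r(A)\le t_1+O\big(W+z/\min_e w_e\big). \tag{2}$$

Plain binary scaling would lose a logarithm here. Del Pia [DP] removed the corresponding loss for general polytopes, and we claim no novelty for the unweighted case of the next lemma.

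**Lemma 2**: For $c\in\mathbb R^m$ and $j\in\mathbb Z$ let

$$\delta_j=\min\{\|\lambda c-a\|:\ 2^j\le\lambda\le3\cdot2^j,\ a\in\mathbb Z^m\}.$$

Then $\sum_j\delta_j\le3W$.

*Proof.* Fix $\delta>0$. Let $T_j$ be the image in $\mathbb R^m/\mathbb Z^m$ of

$$\{\lambda c+v:\ 0\le\lambda\le2^j,\ \|v\|\le\delta/2\}.$$

These sets increase with $j$, and their volumes lie between $\prod_e\min(1,\delta w_e)$ and 1. If $\delta_j>\delta$, then $T_j$ and $T_j+2^{j+1}c$ are disjoint subsets of $T_{j+2}$, so the volume at least doubles. The number of such $j$ is therefore at most

$$2\sum_e\max\Big(0,\log\frac1{\delta w_e}\Big).$$

Integrating over $\delta>0$ gives $\sum_j\delta_j\le 2W/\ln2$. ▪

Consider a facet of $P_I$ other than $x_e\ge0$. It contains $m$ linearly independent matchings, which we take as the rows of a matrix $H$. By Cramer's rule the facet is $c\cdot x\le|\det H|$ with $c$ integral, and $0\le c_e\le|\det H|$.

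If column $e$ of $H$ is multiplied by $\sqrt{w_e}$, every row has length at most 1. Hadamard's inequality gives

$$|\det H|\le\prod_e w_e^{-1/2}\le2^{W/2}.$$

So $\|c\|\le W2^{W/2}\le2^J$, where $J=\lceil2W\rceil$.

For $-J<j<0$ choose $(\lambda_j,a_j)$ attaining $\delta_j$. Put $(\lambda_{-J},a_{-J})=(2^{-J},0)$ and $(\lambda_0,a_0)=(1,c)$. The errors $\epsilon_j=\|\lambda_jc-a_j\|$ have sum at most $3W+1$, and each is at most $1/\min w_e$. Moreover

$$a_j=\frac{\lambda_j}{\lambda_{j-1}}a_{j-1}+v_j,\qquad\|v_j\|\le\epsilon_j+6\epsilon_{j-1}.$$

We have $|v_j\cdot x|\le\|v_j\|$ on $P^{(t_1)}$, which contains all matchings. Comparing $x$ with a matching attaining $z_M(a_{j-1})$, we see that Lemma 1 applies with $g_j=2\|v_j\|$. This proves (2).

Take $w_e=1/z$ and $t_1=t_0=O(m)$. Then (2) gives $r(A)=O(zm)$. This suffices when $m\le n^2$, since then $s\log2s=\Omega(n)$ and $z\le n$.

When $m>n^2$, take $w_e=|e|/n$ and $t_1=0$. Note that $s\ge1$, and put $u=16s\log2s$, so that $2s\log(3u)\le u$. The number of edges of size at most $n/u$ is at most $(3u)^{n/u}\le\sqrt m$. Hence

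$$W\le mu+n\sqrt m\le m(u+1),\qquad z/\min w_e\le n^2<m.$$

Now (2) gives $r(A)=O(ms\log2s)$, and the upper bound is proved.

**Step b**: Given $\bar x\in P_I$, define the *slack* of an integer vector $a$ by

$$\operatorname{sl}(a)=\max_{x\in P_I}a\cdot x-a\cdot\bar x\ \ge0.$$

The next lemma is a form of the method of [CCH] and [RS].

**Lemma 3**: Let $\bar x\in P_I$, $\bar x+d\in P$, $\sigma>0$ and $B\ge\sigma+1$. Suppose that

$$\operatorname{sl}(a)\ge\min(\sigma,\ a\cdot d)$$

for every integer vector $a$ with $0<a\cdot d\le B$. Then

$$\bar x+e^{-t/\sigma}d\in P^{(t)}\qquad\text{for } 0\le t\le\sigma\ln\frac B{\sigma+1}.$$

*Proof.* Put $\rho_t=(\sigma/(\sigma+1))^t\ge e^{-t/\sigma}$. In the given range $\rho_tB\ge\sigma+1$. By convexity it suffices to show, by induction, that $\bar x+\rho_td\in P^{(t)}$.

Let $a\cdot x\le\ell$ be a cut of round $t+1$, and put $u=\ell-a\cdot\bar x$. Then

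$$u\ge\operatorname{sl}(a),\qquad u>\rho_t\,a\cdot d-1.$$

We need $u\ge\rho_{t+1}\,a\cdot d$, and may assume $a\cdot d>0$. If $\rho_t\,a\cdot d\ge\sigma+1$, this follows from the second inequality. Otherwise $a\cdot d\le B$ and $\rho_{t+1}\,a\cdot d\le\min(\sigma,a\cdot d)$, so it follows from the first. ▪

Our weights come from repeatedly doubling one number modulo 1. Consecutive weights then satisfy short linear relations, yet the whole sequence is hard to approximate. Let $\langle y\rangle$ be the distance from $y$ to the nearest integer.

**Lemma 4**: For every even $K\ge100$ there is an integer multiple $\theta$ of $1/(2^K-1)$ such that

$$\sum_{i=0}^{K-1}\langle2^i\mu\theta\rangle\ge\frac K{40}\qquad\text{for all integers } 1\le\mu\le2^{K/16}.$$

*Proof.* First choose $\theta$ uniformly in $[0,1)$. For fixed $\mu$, the binary digits of $\mu\theta$ modulo 1 are independent and fair. If digits $i+1$ and $i+2$ differ, then $\langle2^i\mu\theta\rangle\ge1/4$.

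These events are independent and have probability $1/2$. By Hoeffding's inequality, the probability that fewer than $K/8$ of them occur for $0\le i<K/2$ is at most $e^{-K/16}$. So some $\theta$ has at least $K/8$ such terms for every $\mu$ in the range.

Round $\theta$ to the nearest multiple of $1/(2^K-1)$. Each of these terms changes by at most $2^{K/2+K/16-K}<1/20$, and so remains at least $1/5$. ▪

Fix this $\theta$. Since $2^K\theta\equiv\theta\pmod1$, indices may be read in $\mathbb Z_K$. Summing around the cycle gives the following fact:

$$\text{if }\ 2|\Delta_i|\le|\Delta_{i+1}|+E_i\ \text{ for all } i\in\mathbb Z_K,\ \text{ then }\ \sum_iE_i\ge\sum_i|\Delta_i|. \tag{3}$$

**Step c**: We build a graph $\Gamma$ whose vertices will be the columns and whose cliques will be the matchings. Its vertices carry nonnegative rational weights $b$.

Put $y_i=\langle2^i\theta\rangle$, so that $y_{i+1}$ is $1-2y_i$ or $2y_i$. For each $i\in\mathbb Z_K$ take a triangle $u_i,u_i',v_i$ with weights $y_i,y_i,1-2y_i$. Join $v_i$ to $u_{i+1}$ and to $u'_{i+1}$ by two paths with new interior vertices. Both paths have length 2 if $y_{i+1}=1-2y_i$, and length 3 otherwise. Along them the weights alternate between $1-2y_i$ and $2y_i$.

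The graph has at most $7K$ vertices, maximum degree 4, and no 4-cycle. Its maximal cliques are the triangles and the path edges. There are between $5K$ and $7K$ of them, and each has weight 1. Let $\bar x$ be the average of their incidence vectors.

The rows will be independent sets of $\Gamma$, chosen as in [A]. Mark each vertex with probability $1/2$, and keep the marked vertices with no marked neighbour. A given nonadjacent pair is kept with probability at least $2^{-10}$. So $O(\log K)$ independent sets cover all nonadjacent pairs.

The coordinates of $\bar x$ are at most $1/8$ and have sum at most 3. We can therefore split the vertices into at most 25 parts, each of $\bar x$-weight at most $1/4$. As rows, take the intersections of our independent sets with all unions of two parts.

There are $O(\log K)$ rows, and two columns are disjoint exactly when they are adjacent in $\Gamma$. The columns are nonzero, and they are distinct because no two vertices have the same neighbourhood. The matching number is 3, and $2\bar x\in P$.

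We verify the hypothesis of Lemma 3 with

$$d=\bar x,\qquad\sigma=1/280,\qquad B=2^{K/16}-1.$$

Let $0<a\cdot\bar x\le B$. We may assume $\operatorname{sl}(a)<1$, so the integer $\mu=\max_{P_I}a\cdot x$ lies between 1 and $2^{K/16}$.

For a maximal clique $C$ put $E_C=\mu-a\cdot1_C\ge0$. The average of the $E_C$ is $\operatorname{sl}(a)$. The numbers $\Delta(p)=a_p-\mu b_p$ have sum $-E_C$ over $C$. The two paths leaving $v_i$ have equal length, so alternating sums along them, together with the next triangle, give

$$2|\Delta(v_i)|\le|\Delta(v_{i+1})|+\sum E_C.$$

Here the sum is over the edges of these paths and that triangle. Also $|\Delta(v_i)|\ge\langle2^{i+1}\mu\theta\rangle$. By (3) and Lemma 4, the sum of all $E_C$ is at least $K/40$. Thus $\operatorname{sl}(a)\ge1/280$.

Since $b\cdot\bar x=z(b)=1$ and $\ln(B/(\sigma+1))\ge K/50$, Lemma 3 gives

$$q_t(b)\ge(1+e^{-280t})\,z(b)\qquad\text{for } t\le K/14000. \tag{4}$$

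**Step d**: To gain a factor $N$, we let a matching use $N$ of the relations between the weights at once. A Boolean circuit will enforce these relations. Its internal columns might supply useful cuts, so we conceal them: we encode the circuit by a 3-colouring and average over shifts of the colours. This idea comes from the zero-knowledge proof of Goldreich, Micali and Wigderson [GMW].

Let $N\ge25$ be odd, let $h\ge4$ be a power of 2, and put $K=Nh$. Let $c_i$ be the fractional part of $2^i\theta$. Then

$$\beta_i=2c_i-c_{i+1}\in\{0,1\}\qquad(i\in\mathbb Z_K).$$

*Cells and signs.* For each $i\in\mathbb Z_K$ take four *cells* $(i,1),\dots,(i,4)$, of value $c_i$ and *address* $i\bmod h$. Take also $8N$ *unit cells*, of value 1. Write $c_p$ for the value of a cell $p$.

For $\omega\in\mathbb Z_h$, the *active* cells are the unit cells and the cells of address $\omega$ or $\omega+1$. An assignment of signs $\xi_p=\pm1$ to the active cells is *admissible* if:

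- for each $i\equiv\omega\pmod h$, the four cells of $i$ have a common sign $\eta_i$, and the signs of the four cells of $i+1$ have sum $-2\eta_i$;
- the signs of the unit cells have sum $-2\sum_{i\equiv\omega}\beta_i\eta_i$.

Every choice of the $\eta_i$ occurs in some admissible assignment. Every admissible assignment satisfies

$$\sum_{p\text{ active}}c_p\xi_p=2\sum_{i\equiv\omega}\eta_i(2c_i-c_{i+1}-\beta_i)=0. \tag{5}$$

*Columns.* The columns are divided into *registers*. Each register has a row containing exactly its columns. A matching is *full* if it has a column in every register. In the list below, $\xi=\pm1$ is a sign and $\gamma\in\mathbb Z_3$ is a *shift*.

- For $\rho\in\mathbb Z_{2N}$ and $1\le k\le4$, a *data register* consists of all columns $(p,\xi,\gamma)$ with $p=(i,k)$ and $i\equiv\rho\pmod{2N}$.
- For each unit cell $p$, a *unit register* consists of the six columns $(p,\xi,\gamma)$.
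- The *control register* consists of the columns $(\omega,\gamma)$, $\omega\in\mathbb Z_h$.
- For each vertex $v$ of a graph $G$ defined below, a register consists of the three columns $(v,\gamma)$.

By the Chinese remainder theorem, a data register has exactly one cell of each address with the parity of $\rho$. So for each $\omega$ it has exactly one active cell.

*Address rows.* These rows force the data registers of a full matching to hold the active cells. Divide the data registers into two banks according to the parity of $\rho$, and number those in each bank $j=1,\dots,4N$. A control column $(\omega,\gamma)$ *requests* from each bank whichever of the addresses $\omega,\omega+1$ has that bank's parity.

Write addresses in base $N$. For each bank and each digit position, take new rows $L_k,R_k$, $-N\le k\le5N$.

- A column of register $j$ whose address has digit $\phi$ lies in $L_{j+\phi}$ and $R_{j-\phi}$.
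- A control column requesting digit $\phi^*$ lies in all these rows except $L_{j+\phi^*}$ and $R_{j-\phi^*}$, $1\le j\le4N$.

Let $\phi_j$ be the digits held in a full matching. Then $(j+\phi_j)_j$ is a permutation of $(j+\phi^*)_j$, and $(j-\phi_j)_j$ is a permutation of $(j-\phi^*)_j$. Comparing sums and sums of squares, in the manner of Behrend [B], gives

$$\sum_j\phi_j=4N\phi^*,\qquad\sum_j\phi_j^2=4N(\phi^*)^2.$$

Hence $\sum_j(\phi_j-\phi^*)^2=0$, as required.

*Colour rows.* A single Boolean circuit with $O(N)$ gates of fan-in two tests admissibility for all $\omega$. Each data or unit register supplies its sign as one input bit. The control register supplies the parity of $\omega$ and the $N$ bits $\beta_i$ with $i\equiv\omega\pmod h$, ordered by $i\bmod N$.

Indeed, the first condition of admissibility compares the registers of $\rho$ and $\rho+1$, for each $\rho$ with the parity of $\omega$. The second requires counting $O(N)$ bits, which full adders do in linear size.

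Apply the standard reductions to 3-SAT and then to 3-colouring [GJS]. They give a graph $G$ with $O(N)$ vertices and edges and no isolated vertex. It has distinguished vertices $v_0,v_1$, and a further vertex $\tau_k$ for each input bit. The circuit accepts $(u_k)$ exactly when

$$v_0\mapsto0,\qquad v_1\mapsto1,\qquad\tau_k\mapsto u_k$$

extends to a proper colouring of $G$ by $\mathbb Z_3$.

For each edge $vv'$ of $G$ and each $\gamma$, add a row containing $(v,\gamma)$ and $(v',\gamma)$.

A data, unit or control column with shift $\gamma$ *prescribes* colour $\gamma$ for $v_0$, colour $\gamma+1$ for $v_1$, and colour $\gamma+u_k$ for each $\tau_k$ whose bit $u_k$ it supplies. For each such register, each vertex $v$ for which it prescribes colours, and each $\gamma'\in\mathbb Z_3$, add a row. This row contains $(v,\gamma')$ and the columns of the register that prescribe for $v$ a colour other than $\gamma'$.

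This completes the matrix. Its columns are distinct: the register rows determine the register, the address rows determine the cell or $\omega$, and the colour rows determine the shift and sign. For an absolute constant $C_0\ge1$ there are at most

$$C_0K\text{ columns},\qquad C_0N\text{ registers},\qquad C_0N\frac{\log K}{\log N}\text{ rows}. \tag{6}$$

A full matching colours $G$ properly and obeys all prescriptions. Its data, unit and control columns therefore have a common shift. Subtracting that shift from the colouring shows that the circuit accepts. Thus the signs in every full matching are admissible.

*The surviving point.* Fix $\omega$ and numbers $y_p\in[-1,1]$ for the active cells. Define a vector $X(\omega,y)$ with coordinates

- $1/3$ on the three columns $(\omega,\gamma)$ and on all columns $(v,\gamma)$;
- $(1+\xi y_p)/6$ on $(p,\xi,\gamma)$, for active $p$;
- $0$ elsewhere.

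The rows coming from edges of $G$ have load $2/3$, and all other rows have load 1. So $X(\omega,y)\in P$ for every $y$.

If $y$ is an admissible sign assignment, choose a corresponding colouring. Its three shifts give three full matchings with average $X(\omega,y)$. Since $X$ is affine in $y$, we have $X(\omega,y)\in P_I$ whenever $y$ is a convex combination of admissible assignments. This includes $y=0$, because negation preserves admissibility.

Let $y^*$ be $1/2$ on the unit cells and 0 on the others. Define $\bar x$ and $d$ by

$$\bar x=\frac1h\sum_\omega X(\omega,0)\in P_I,\qquad\bar x+d=\frac1h\sum_\omega X(\omega,y^*)\in P.$$

*The slack.* Let $a$ be an integer vector. For a cell $p$ define the integer

$$\alpha_p=\sum_\gamma\big(a_{(p,1,\gamma)}-a_{(p,-1,\gamma)}\big).$$

Then

$$a\cdot X(\omega,y)-a\cdot X(\omega,0)=\frac16\sum_{p\text{ active}}\alpha_py_p. \tag{7}$$

Let $\alpha(i)$ be the sum of $\alpha_p$ over the four cells of $i$. Order the unit cells by increasing $\alpha_p$, and let $\mu$ be the $4N$-th value. Put $\zeta_p=-1$ on the first half of them and $\zeta_p=1$ on the second half. Set

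$$D=\sum_{p\text{ unit}}|\alpha_p-\mu|,\qquad e_i=2\alpha(i)-\alpha(i+1)-4\mu\beta_i.$$

We claim that

$$12\operatorname{sl}(a)\ge D+\frac1h\sum_{i\in\mathbb Z_K}|e_i|,\qquad|12\,a\cdot d-8N\mu|\le D. \tag{8}$$

The second inequality holds because $12\,a\cdot d=\sum_{p\text{ unit}}\alpha_p$, by (7).

For the first, fix $\omega$. For each $i\equiv\omega$ choose $\eta_i=\pm1$ with $\eta_ie_i=|e_i|$. The number $S=-2\sum_{i\equiv\omega}\beta_i\eta_i$ is even, and $|S|\le2N$. Let $y$ be $\eta_i$ on the cells of $i$, let it be $-\eta_i/2$ on the cells of $i+1$, and let

$$y_p=\frac S{8N}+\frac34\zeta_p\quad\text{on the unit cells}.$$

The unit coordinates lie in $[-1,1]$ and have sum $S$. As $S$ and $8N$ are even, they form a convex combination of sign vectors with sum $S$. Likewise the four coordinates of $i+1$ form an average of sign vectors with sum $-2\eta_i$. Hence $X(\omega,y)\in P_I$.

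On the unit cells $\zeta_py_p\ge1/2$, so

$$\sum_p\alpha_py_p\ge\sum_{i\equiv\omega}\eta_i\Big(\alpha(i)-\frac{\alpha(i+1)}2\Big)+\mu S+\frac D2=\frac12\sum_{i\equiv\omega}|e_i|+\frac D2.$$

Averaging (7) over $\omega$ proves (8).

Now put $\sigma=N/480$ and $B=N2^{K/16}/7$, and suppose $0<a\cdot d\le B$. By (8):

- If $D\ge N$, then $\operatorname{sl}(a)\ge\sigma$.
- If $\mu=0$, then $\operatorname{sl}(a)\ge D/12\ge a\cdot d$.
- Otherwise $\mu\ge1$ and $12\,a\cdot d\ge7N\mu$, so $4\mu\le2^{K/16}$. The numbers $\Delta_i=\alpha(i)-4\mu c_i$ satisfy $2\Delta_i-\Delta_{i+1}=e_i$ and $|\Delta_i|\ge\langle2^i\cdot4\mu\theta\rangle$. By (3) and Lemma 4, $\sum|e_i|\ge K/40$. Hence $\operatorname{sl}(a)\ge\sigma$.

Lemma 3 applies. Since $\ln(B/(\sigma+1))\ge K/50$,

$$\bar x+e^{-480t/N}d\in P^{(t)}\qquad\text{for } t\le NK/24000.$$

Let $\nu$ be the number of registers, which is the matching number. Give each column $(p,\xi,\gamma)$ the weight $\nu+c_p\xi$, and every other column the weight $\nu$. Call this objective $b$.

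By (5), every full matching has weight $\nu^2$. Any other matching has weight at most $(\nu-1)(\nu+1)$. Thus $z(b)=b\cdot\bar x=\nu^2$, while $b\cdot d=4N$. Therefore

$$q_t(b)\ge\Big(1+\frac4{C_0^2N}\,e^{-480t/N}\Big)z(b)\qquad\text{for } t\le NK/24000. \tag{9}$$

**Step e**: The objectives in (4) and (9) are rational, so they can be scaled to be integral. Let $3\le z\le m\le2^{\varepsilon n}$, with $\varepsilon$ sufficiently small. Then $s\ge1/\varepsilon\ge2C_0^2$.

Suppose first that $f\ge1000C_0$. Let $N$ be the largest odd integer not exceeding $f/(4C_0)$. Let $h$ be the largest power of 2 with $C_0Nh\le m$. Then $h\ge4$ and $K>m/(2C_0)$. By (6), the matrix of Step d has at most $m$ columns and matching number at most $z$.

It has at most $n$ rows provided that $C_0N/\log N\le s$. This is clear if $C_0N\le s$. Otherwise $N>s/C_0\ge\sqrt{2s}$, and

$$\frac{C_0N}{\log N}\le\frac{\frac14s\log2s}{\frac12\log2s}<s.$$

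As $N=\Theta(f)$ and $K=\Theta(m)$, (9) implies (1).

Suppose next that $f<1000C_0$. If $m\ge700$, use Step c with the largest even $K\le m/7$. Its $O(\log m)$ rows number at most $n$, and (4) implies (1). If $m<700$, then $\varepsilon fm<1$, and the three edges of a triangle with $b=1$ suffice. ▪

**Proof of the Corollary**: Take $h=4$ in Step d. There are $\Theta(N)$ columns and $O(N)$ rows, and every row contains a bounded number of columns. Join two columns when they share a row.

The resulting graph has $O(N)$ edges. Its edge relaxation contains $P$ and has the same integer points. Rounds of cuts preserve inclusion, so by (9) its rank is $\Omega(N^2)$. The substitution $y=1-x$ commutes with rounds of cuts and gives the covering statement. ▪

**Further directions for research:**

1) The upper bound of Theorem 3 holds for every $m\ge2$, but we have not matched it for $2^{\varepsilon n}<m<2^n$. What is the rank when all nonempty sets are edges?

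2) The objectives in (1) have large coefficients, and Theorem 2 shows that the all-one objective is settled much sooner. For large $Z/z$, is the leading term of $t_0$ best possible?

3) The control columns in Step d are large. For hypergraphs with edges of size 3, Theorem 3 gives rank $O(n^4)$. Is this attained?

4) Lemma 4 is probabilistic. Can such a $\theta$ be found deterministically in time polynomial in $K$?
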